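# HOW MANY LOCAL SOLUTIONS DOES A GENERIC NONLINEAR PROGRAM HAVE?

Claude

*Autonomous unpublished manuscript*

Programs in $R^n$, $n\ge 2$, with $m$ inequality constraints are studied under independent random perturbations of the right-hand sides and of the linear part of the objective. The objective is of class $C^2$ and the constraints are of class $C^n$, with uniform bounds on their derivatives. The objective perturbation has a fixed, bounded, decaying density. For logistic right-hand sides of scale $\sigma\le1$, the expected number of Kuhn–Tucker points in the unit cube is shown to be $O(\sigma^{-n/2})$, however large $m$ may be. For Gaussian right-hand sides it is $O(\sigma^{-n/2}(\log m)^{n/4})$. When $m$ is large and at least $1/\sigma$, both orders are attained by local minimizers.

## 1. The motivation behind counting solutions

Spingarn and Rockafellar [11] considered the class of problems

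$$
\begin{aligned}
&\text{minimize } f(x)-x\cdot v \text{ over all } x\in R^n\\
&\text{satisfying } g_i(x)\le u_i \text{ for } i=1,\dots,m,
\end{aligned}\tag{$Q(v,u)$}
$$

and suggested regarding $(v,u)$ as random. They proved that if $f$ is of class $C^2$ and the $g_i$ are of class $C^n$, then almost surely every local minimizer satisfies the strong second-order conditions. In particular, the local minimizers are isolated.

This says that the perturbed problem is well behaved near each of its solutions, but not how many solutions there are. That number matters to anyone who runs a local method from several starting points. Even with quadratic constraints it can be of order $m^n$, and all of these solutions can be nondegenerate (§5).

The question taken up here is *whether the randomness that makes the solutions regular also makes them few, no matter how many constraints are imposed.* There is reason to doubt it. The argument of [11] cannot tell an active set that is likely to occur from one that is not, and there are of the order of $m^n$ candidates. Moreover, the multipliers blow up where the active gradients are nearly dependent, so compactness does not control even a single active set.

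Earlier counting results are of three kinds. For semialgebraic data, Drusvyatskiy, Ioffe and Lewis [7] show that the number of critical points is generically bounded by a constant depending on the data; see also [3] on constraint qualifications. For a single smooth mapping, the theory of Vitushkin and Yomdin bounds the average number of components of a fiber [12], and Buhovsky et al. [4] bound the persistent Betti numbers of zero sets. Finally, smoothed analysis [10] treats many *linear* constraints. Closest in spirit is the work of Devillers, Glisse, Goaoc and Thomasse [6] on the number of faces of the convex hull of perturbed points. We know of no earlier bound for nonlinear constraints that is independent of their number.

Our main result gives such a bound under the differentiability assumptions of [11]. If the derivatives are uniformly bounded and the $u_i$ are independent logistic variables of scale $\sigma\le 1$, then a unit cube contains on average $O(\sigma^{-n/2})$ Kuhn–Tucker points. Thus there is a bounded number per cube of side $\sqrt\sigma$, on average, although a constraint may vary by much more than $\sigma$ across such a cube. The exponent cannot be lowered. Throughout, the dimension and the law of $v$ are regarded as fixed.

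## 2. The expected number of solutions

Let $n\ge2$ and $K=[0,1]^n$. A feasible point $x$ is a *Kuhn–Tucker point* of $(Q(v,u))$ if there is $y\in R^m_+$ with

$$
\nabla f(x)+\sum_i y_i\nabla g_i(x)=v,\qquad y_i=0 \text{ whenever } g_i(x)<u_i. \tag{KT}
$$

Let $N(v,u)$ be the number of such points in $K$. We make two assumptions, involving constants $B\ge1$ and $L\ge1$.

**(A)** The function $f$ is of class $C^2$ and each $g_i$ is of class $C^n$. On $K$, the derivatives of $f$ of orders 1 and 2, and those of each $g_i$ of orders $1,\dots,n$, have norm at most $B$.

**(P)** The variables $v,u_1,\dots,u_m$ are independent. The vector $v$ has a density bounded by $B(1+|v|)^{-n-1}$. The distribution function $F_i$ of $u_i$ has a unimodal density $F_i'$ satisfying

$$
F_i'(t)\le L\,\bigl(F_i(t)+1/m\bigr)\quad\text{for all } t. \tag{2.1}
$$

Nothing is assumed about where the $u_i$ are centered. Below, $C$ denotes constants that depend only on $n$ and $B$.

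**THEOREM 1.** *Under (A) and (P), $\;E\,N(v,u)\le C\,L^{n/2}$.*

By the corollary in [11, §3], almost surely every local minimizer is a Kuhn–Tucker point. The same bound therefore holds for the number of local minimizers in $K$.

**COROLLARY.** *Assume (A), let $v$ be as in (P), and let $u_i=\mu_i+\sigma\zeta_i$. Here $0<\sigma\le1$, the $\mu_i$ are arbitrary, and $v,\zeta_1,\dots,\zeta_m$ are independent.*

*(a) If the $\zeta_i$ are standard logistic or Laplace variables, then $E\,N\le C\sigma^{-n/2}$.*

*(b) If they are standard Gaussian and $m\ge2$, then $E\,N\le C\sigma^{-n/2}(\log m)^{n/4}$.*

Indeed, in case (a) one has $F_i'\le F_i/\sigma$. In case (b), put $t_0=(2\log m)^{1/2}$. On $[-t_0,\infty)$ the standard normal density is at most $1+t_0$ times the distribution function, and to the left of $-t_0$ it is at most $1/m$. So (2.1) holds with $L=(1+t_0)/\sigma$.

Two lemmas will be needed. The first replaces an arbitrary compact set by a few "witness" points, for all smooth functions at once.

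**LEMMA 1.** *Let $D\subset K$ be compact and $0<\epsilon\le1$. Then $D$ is the union of at most $C\epsilon^{-n/2}$ compact sets $D_\alpha$, each of diameter at most $C\epsilon^{1/2}$, with the following property. For each $\alpha$ there is a set $W_\alpha\subset D$ of at most $2^n(n+2)$ points such that*

$$
\max_{D_\alpha}g\le\max_{W_\alpha}g+C\epsilon \tag{2.2}
$$

*for every $C^2$ function $g$ whose first and second derivatives are bounded by $B$ on $K$.*

The second deals with one active set. It assumes no bound on the first derivatives of the constraints.

**LEMMA 2.** *Let $0\le q\le n$. Let $a:K\to R^n$ be of class $C^1$ with $|a|,|Da|\le B$. Let $G:K\to R^q$ be of class $C^n$, with the derivatives of its components of orders $2,\dots,n$ bounded by $B$. Define*

$$
\Phi(x,y)=\bigl(a(x)+DG(x)^Ty,\ G(x)\bigr),\qquad (x,y)\in K\times R^q .
$$

*Then*

$$
\int_{|v|\le1}\int_{[0,1]^q}\#\,\Phi^{-1}(v,u)\,du\,dv\le C .
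$$

The lemmas are proved in §3 and §4.

**PROOF OF THEOREM 1.** Define $\epsilon$ by $\epsilon^{-1/2}=\lceil L^{1/2}\rceil$, so that $L\le1/\epsilon\le4L$. Divide $K$ into grid cubes of side $\epsilon^{1/2}$. Put

$$
\lambda_i=F_i+1/m,\qquad \Lambda(x)=\sum_i\lambda_i(g_i(x))\ge1 .
$$

Thus $\Lambda(x)-1$ is the expected number of constraints violated at $x$. By (2.1),

$$
\epsilon F_i'\le\lambda_i,\qquad \lambda_i(t+s)\le e^{s/\epsilon}\lambda_i(t)\quad(s\ge0). \tag{2.3}
$$

For $S\subset\{1,\dots,m\}$, call $(x,y)\in K\times R^S$ an *$S$-solution* if

$$
\nabla f(x)+\sum_{i\in S}y_i\nabla g_i(x)=v,\qquad g_i(x)=u_i\quad(i\in S).
$$

A Kuhn–Tucker point with active set $S$ yields an $S$-solution. If $|S|>n$ there are almost surely none, because the image of $K$ under $(g_i)_{i\in S}$ has measure zero.

Let $|S|=q\le n$. The $S$-solutions depend only on $v$ and $u_S=(u_i)_{i\in S}$. Given these, a point $x$ satisfies the remaining constraints with probability

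$$
\prod_{i\notin S}\bigl(1-F_i(g_i(x))\bigr)\le e^{\,n+1-\Lambda(x)} .
$$

For $T=2,4,8,\dots$, let $D^T=\{x\in K:\Lambda(x)\le T\}$. Every $x\in K$ satisfies $T/2\le\Lambda(x)\le T$ for some such $T$. Writing $N_S(D)$ for the number of $S$-solutions with $x\in D$, we obtain

$$
E\,N\le C\sum_Te^{-T/2}\sum_{|S|\le n}E\,N_S(D^T). \tag{2.4}
$$

We next estimate $N_S$ on a grid cube $Q=x^0+\epsilon^{1/2}K$. Let $U=u^0+[0,\epsilon]^q$ and $\rho\ge1$. Lemma 2 applies to

$$
a(\xi)=\rho^{-1}\nabla f(x^0+\epsilon^{1/2}\xi),\qquad 
G_i(\xi)=\epsilon^{-1}\bigl(g_i(x^0+\epsilon^{1/2}\xi)-u_i^0\bigr)\quad(i\in S).
$$

After the multipliers are rescaled, it gives

$$
\int_{|v|\le\rho}\int_UN_S(Q)\,du_S\,dv\le C\rho^n\epsilon^q .
$$

Summing over $\rho=1,2,4,\dots$ and using the bound on the density of $v$, we get

$$
\int_U E_v\,N_S(Q)\,du_S\le C\epsilon^q . \tag{2.5}
$$

Now let $b\in R$, and divide $(-\infty,b]$ into consecutive intervals $I$ of length $\epsilon$. By unimodality, the total variation of $F_i'$ on $(-\infty,b]$ is at most twice its supremum there. Hence (2.3) gives

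$$
\sum_I\epsilon\sup_IF_i'\le F_i(b)+2\epsilon\sup_{t\le b}F_i'(t)\le3\lambda_i(b). \tag{2.6}
$$

Apply Lemma 1 to $D=D^T$. Fix $\alpha$ and let $b_i=\max_{D_\alpha}g_i$. An $S$-solution with $x\in D_\alpha$ can exist only if $u_i\le b_i$ for all $i\in S$. Also, $D_\alpha$ meets at most $C$ grid cubes. Dividing $\prod_{i\in S}(-\infty,b_i]$ into cubes $U$ of side $\epsilon$, we deduce from (2.5) and (2.6) that

$$
E\,N_S(D_\alpha)\le C\prod_{i\in S}\lambda_i(b_i).
$$

The witnesses do not depend on $i$, and they lie in $D^T$. So (2.2) and (2.3) yield

$$
\sum_i\lambda_i(b_i)\le C\sum_i\sum_{w\in W_\alpha}\lambda_i(g_i(w))=C\sum_{w\in W_\alpha}\Lambda(w)\le CT .
$$

Consequently

$$
\sum_{|S|\le n}E\,N_S(D_\alpha)\le C\Bigl(1+\sum_i\lambda_i(b_i)\Bigr)^n\le CT^n .
$$

There are at most $C\epsilon^{-n/2}$ indices $\alpha$. By (2.4),

$$
E\,N\le C\epsilon^{-n/2}\sum_TT^ne^{-T/2}\le CL^{n/2}. \qquad\blacksquare
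$$

## 3. Witness points

The idea of Lemma 1 is to lift $D$ to a paraboloid and cover the convex hull of the lifted set economically. The exponent $n/2$ comes from polytopal approximation, as in Dudley [8]. The covering is a version of the cap coverings of Bárány and Larman [2], in the form developed by Arya, da Fonseca and Mount [1]. We give a direct proof using the centered sections of Caffarelli [5].

Two classical facts about convex bodies in $R^n$ will be used [9]. If $Z$ has centroid $x$, then

$$
x-\tfrac1n(Z-x)\subset Z. \tag{3.1}
$$

If $\Delta=-\Delta$, then by John's theorem there is a parallelepiped $P=-P$ with $P\subset\Delta\subset nP$.

One consequence of (3.1) will be needed twice. If $\psi$ is concave and nonnegative on $Z$, then

$$
\psi\le(n+1)\psi(x)\quad\text{on } Z. \tag{3.2}
$$

To see this, write $x$ as a convex combination of $z$ and $x-(z-x)/n$.

**PROOF OF LEMMA 1.** We may assume $D\ne\emptyset$. Let $\mathcal H$ be the convex hull of $\{(x,|x|^2):x\in D\}$. By Carathéodory's theorem, each of its points has the form $(\bar x,|\bar x|^2+V)$, where

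$$
\bar x=\sum_{k=1}^{n+2}\theta_kx_k,\qquad V=\sum_{k=1}^{n+2}\theta_k|x_k-\bar x|^2, \tag{3.3}
$$

with $x_k\in D$, $\theta_k\ge0$ and $\sum\theta_k=1$. Put $R=3\sqrt{n+1}$ and

$$
\varphi(z)=|z|^2+\min\{h+(2R+1)|z-\bar x| : (\bar x,h)\in\mathcal H\}.
$$

The second term is nonnegative, convex and $(2R+1)$-Lipschitz. Since $|\bar x|^2\ge|z|^2-2|z||z-\bar x|$, the minimizing point of $\mathcal H$ satisfies

$$
\varphi(z)\ge2|z|^2+V+|z-\bar x|\quad\text{when } |z|\le R. \tag{3.4}
$$

It follows that $\varphi(x)=2|x|^2$ for $x\in D$.

*Sections.* For $x\in D$, consider the function

$$
p\mapsto\int_{R^n}\max\{0,\ \varphi(x)+\epsilon+p\cdot(z-x)-\varphi(z)\}\,dz .
$$

It is finite and differentiable, and it tends to infinity with $|p|$. Let $p_x$ be a minimizer, and define

$$
b_x(z)=\varphi(x)+\epsilon+p_x\cdot(z-x)-\varphi(z),\qquad Z_x=\{z:b_x(z)\ge0\}.
$$

The vanishing of the gradient at $p_x$ says that $x$ is the centroid of the convex body $Z_x$. By (3.2), $b_x\le(n+1)\epsilon$ everywhere.

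Let $z_x$ maximize $b_x$. Because $b_x(z)+|z|^2$ is concave,

$$
b_x(z)\le b_x(z_x)-|z-z_x|^2 . \tag{3.5}
$$

Hence $Z_x$ has diameter at most $2\sqrt{(n+1)\epsilon}$ and lies in the ball $|z|\le R$. Since $p_x$ is a subgradient of $\varphi$ at $z_x$, we also have $|p_x|\le4R+1$.

The affine function $\psi(z)=\epsilon+(p_x-4x)\cdot(z-x)$ satisfies, on $Z_x$,

$$
\psi(z)\ge\varphi(z)-2|x|^2-4x\cdot(z-x)\ge\varphi(z)-2|z|^2\ge0 .
$$

So $\psi\le(n+1)\epsilon$ there, by (3.2). In view of (3.4), every $z\in Z_x$ has a representation (3.3) with

$$
V+|z-\bar x|\le(n+1)\epsilon. \tag{3.6}
$$

*Covering.* Divide $D$ into at most $C\epsilon^{-n/2}$ groups, in each of which the vectors $p_x$ differ by at most $\epsilon^{1/2}$. Let $x$ and $x'$ belong to the same group. Adding the inequalities (3.5) for $b_x(z_{x'})$ and $b_{x'}(z_x)$ gives $2|z_x-z_{x'}|\le|p_x-p_{x'}|$. Thus $Z_x\cup Z_{x'}$ has diameter at most $C\epsilon^{1/2}$.

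The function $b_x-b_{x'}$ is affine, has slope at most $\epsilon^{1/2}$, and is at least $-n\epsilon$ at $x$. Therefore $b_x\ge-(\kappa-1)\epsilon$ on $Z_{x'}$, for some $\kappa=\kappa(n)>1$. As $b_x$ is concave and $b_x(x)=\epsilon$, it follows that

$$
Z_{x'}\subset x+\kappa(Z_x-x). \tag{3.7}
$$

Fix $x^0$ in the group, put $\Delta=Z_{x^0}-Z_{x^0}$, and choose $P$ with $P\subset\Delta\subset nP$. For every $x$ in the group, (3.7) and (3.1) give

$$
x\in x^0+\kappa nP,\qquad P\subset\kappa(Z_x-Z_x)\subset\kappa(n+1)(Z_x-x).
$$

Cover $x^0+\kappa nP$ by at most $C$ translates of $P/(2\kappa(n+1))$, and keep those that contain a point $x$ of the group. Each translate kept lies in the corresponding $Z_x$.

Doing this for all groups, we cover $D$ by at most $C\epsilon^{-n/2}$ parallelepipeds $P_\alpha$, each contained in some section. Set $D_\alpha=D\cap P_\alpha$. For each of the $2^n$ vertices $z$ of $P_\alpha$, choose points $x_k$ as in (3.3) and (3.6). Let $W_\alpha$ consist of all these points.

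*Verification of (2.2).* Let $x\in D_\alpha$, and let $\ell$ be the tangent affine function of $g$ at $x$. Some vertex $z$ of $P_\alpha$ has $\ell(z)\ge\ell(x)=g(x)$. The associated point $\bar x\in K$ satisfies $|\bar x-z|\le C\epsilon$ and $|\bar x-x|\le C\epsilon^{1/2}$. Taylor's formula, applied first at $x$ and then at $\bar x$, gives

$$
g(x)\le\ell(\bar x)+C\epsilon\le g(\bar x)+C\epsilon\le\sum_k\theta_kg(x_k)+\tfrac12BV+C\epsilon .
$$

By (3.6), this proves (2.2). $\blacksquare$

## 4. A single active set

The map $\Phi$ is the restriction to one active set of the map to which Sard's theorem is applied in [11]. We need the integral of its Jacobian over a set on which $y$ may be unbounded. To estimate it we use Yomdin's method of polynomial approximation on small cubes [12], at a scale that varies from place to place (compare [4]).

The algebraic ingredient is the following. Let $\phi_1,\dots,\phi_d$ be polynomials on $R^d$ of degree at most $n$. Suppose that on a Borel set $Z$, each $\phi_k$ takes values in an interval of length $t_k$. Then

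$$
\int_Z|d\phi_1\wedge\dots\wedge d\phi_d|\le n^d\,t_1\cdots t_d . \tag{4.1}
$$

This follows from the area formula and Bézout's bound on the number of nonsingular solutions of a polynomial system.

**PROOF OF LEMMA 2.** Write $\Phi=(v,u)$, regarding $v$ and $u$ as functions of $(x,y)$, and let $Z=\{|v|\le1,\ u\in[0,1]^q\}$. By the area formula, the quantity to be bounded is

$$
\int_Z|dv_1\wedge\dots\wedge dv_n\wedge du_1\wedge\dots\wedge du_q|. \tag{4.2}
$$

For $q=0$ the integrand is $|\det Da|\le C$. So let $q\ge1$, and let $s(x)$ be the least of the $q$ singular values of $DG(x)$. The integrand vanishes where $s(x)=0$.

Put $r_j=2^{-j}$ and

$$
K_0=\{x\in K: s(x)>r_1^{\,n-1}\},\qquad K_j=\{x\in K: r_{j+1}^{\,n-1}<s(x)\le r_j^{\,n-1}\}\quad(j\ge1).
$$

Let $\mathcal D_j$ be the family of closed dyadic subcubes of $K$ of side $r_j$ that meet $K_j$. For $Q\in\mathcal D_j$, let $M(Q)$ be the part of (4.2) coming from

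$$
Z_Q=\{(x,y)\in Z:x\in Q\cap K_j\}.
$$

*The estimate on one cube.* Write $r=r_j$. On $Z_Q$ we have $|y|\le(1+B)/s(x)\le Cr^{1-n}$. Hence the coordinates $\xi=x/r$ and $\eta=r^{n-1}y$ range over intervals of length at most $C$.

Let $P$ be the Taylor polynomial of $G$ of degree $n-1$ at a point of $Q$. Then $|D^k(G-P)|\le Cr^{n-k}$ on $Q$ for $k=0,1,2$. The polynomial map $\pi=DP(x)^Ty$ is therefore bounded by $C$ on $Z_Q$, and at every point of $Z_Q$,

$$
dv_k=d\pi_k+O(1)\,d\xi+O(1)\,d\eta,\qquad du_i=dP_i+O(r^n)\,d\xi. \tag{4.3}
$$

Here the error terms denote linear combinations of the coordinate differentials, with coefficients of the indicated size. Let $\omega_i(Q)\le1$ be the length of the interval $G_i(Q)\cap[0,1]$. On $Z_Q$, the polynomial $P_i$ takes values in an interval of length $\omega_i(Q)+Cr^n$.

If $j=0$, we substitute (4.3) into (4.2), expand, and apply (4.1) to each term. This gives $M(Q)\le C$.

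If $j\ge1$, then at each point of $Z_Q$ there is a unit vector $e\in R^q$ with $|DG^Te|\le r^{n-1}$. Thus $\sum_le_l\,du_l=O(r^n)\,d\xi$. Choose $i$ with $|e_i|\ge q^{-1/2}$. At that point, the factor $du_i$ in (4.2) can be replaced by $e_i^{-1}\sum_le_l\,du_l$ without changing the product.

Now expand the other factors by (4.3). The integrand is bounded pointwise by $C$ times a fixed finite sum of terms $|d\phi_1\wedge\dots\wedge d\phi_{n+q}|$ of the following form, for some $i$:

- $n$ of the $\phi$'s are components of $\pi$, $\xi$ or $\eta$;
- one is a component of $r^n\xi$;
- for each $l\ne i$, one is either $P_l$ or a component of $r^n\xi$.

By (4.1),

$$
M(Q)\le Cr^n\sum_{i=1}^q\ \prod_{l\ne i}\bigl(\omega_l(Q)+r^n\bigr). \tag{4.4}
$$

It remains to sum (4.4) over $j\ge1$ and $Q\in\mathcal D_j$.

*The case $q\ge2$.* We claim that for each $l$,

$$
\sum_{Q\in\mathcal D_j}\omega_l(Q)\le Cr_j^{\,1-n}. \tag{4.5}
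$$

The gradient of $G_l$ varies by at most $B\sqrt n$ on $K$. Let $\Gamma=\max_k|\partial_kG_l(0)|$. If $\Gamma\le2B\sqrt n$, then $\omega_l(Q)\le Cr_j$, and (4.5) follows.

Otherwise, one partial derivative of $G_l$ has modulus at least $\Gamma/2$ throughout $K$, while all of them have modulus at most $3\Gamma/2$. Each level set of $G_l$ is then a Lipschitz graph with constant at most $C$, so it meets at most $Cr_j^{1-n}$ cubes. Integration over the levels in $[0,1]$ gives (4.5).

Each product in (4.4) has at least one factor, and all factors are at most 2. Hence $\sum_{Q\in\mathcal D_j}M(Q)\le Cr_j$, which is summable in $j$.

*The case $q=1$.* Now $s=|\nabla G|$ and $M(Q)\le C\operatorname{vol}Q$. We show that the total volume of all the cubes is bounded.

A cube $Q\in\mathcal D_j$, of side $r$, contains a point $x^*$ with $|\nabla G(x^*)|>(r/2)^{n-1}$. Let $\tau$ be the Taylor polynomial of $\nabla G$ at $x^*$ of degree $n-2$. Take a dyadic cube $Q'\subset Q$ containing $x^*$, whose side is a fixed fraction of $r$, small enough that

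$$
|\nabla G-\tau|\le\tfrac14(r/2)^{n-1}\quad\text{on } Q'.
$$

By Markov's inequality for polynomials, $|\tau|\ge\frac12\max_{Q'}|\tau|$ on a dyadic subcube of $Q'$ of fixed relative size. Thus there is an integer $\nu=\nu(n,B)\ge3$ such that $Q$ contains a dyadic cube $H(Q)$ of side $2^{-\nu}r$ on which

$$
|\nabla G|>\tfrac14(r/2)^{n-1}\ge(r/8)^{n-1}.
$$

If $j'\ge j+\nu$, every cube of $\mathcal D_{j'}$ contains a point where $|\nabla G|\le(r/8)^{n-1}$. Such a cube is not contained in $H(Q)$. Being dyadic and no larger than $H(Q)$, it has no interior point in common with $H(Q)$.

Consequently, as $j$ runs through one residue class modulo $\nu$, the cubes $H(Q)$ have disjoint interiors. This yields

$$
\sum_{j\ge1}\sum_{Q\in\mathcal D_j}\operatorname{vol}Q\le\nu\,2^{\nu n}. \qquad\blacksquare
$$

## 5. Lower bounds

Neither rate in the corollary can be improved, even for a linear objective, and even if only local minimizers are counted.

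**THEOREM 2.** *There are constants $c>0$ and $m_0$, depending only on $n$, with the following property. Let $0<\sigma\le1$ and $m\ge\max(m_0,1/\sigma)$, and let the $\zeta_i$ be independent standard logistic, respectively Gaussian, variables. Then there are centers $\mu_i$ and concave polynomials $g_i$ of degree at most two, satisfying (A) with $f=0$ and $B=2$, such that for every $v$ and for $u_i=\mu_i+\sigma\zeta_i$, the expected number of local minimizers in $K$ is at least*

$$
c\,\sigma^{-n/2},\qquad\text{respectively}\qquad c\,\sigma^{-n/2}(\log m)^{n/4}.
$$

The examples have the form

$$
(x_k-j/J)^2\ge w_{kj}\qquad(k=1,\dots,n;\ j=0,\dots,J). \tag{5.1}
$$

If every $w_{kj}$ lies in $(0,1/(4J^2))$, the feasible part of $K$ consists of $J^n$ separate boxes. When no component of $v$ is zero, each box contains a nondegenerate local minimizer. This is the example of order $m^n$ mentioned in §1.

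**PROOF OF THEOREM 2.** Let $\zeta$ have the given symmetric law. Suppose that an integer $M\ge1$ and numbers $a\ge 0$, $b\ge1$ satisfy

$$
P(\zeta>a)=\frac1{2M},\qquad P(\zeta>a+t/b)\le\frac{e^{-t/3}}{2M}\quad(t\ge0). \tag{5.2}
$$

Put $\epsilon=\sigma/b$ and $J=\lceil\epsilon^{-1/2}\rceil$. For each pair $(k,j)$, impose $M$ constraints

$$
-(x_k-j/J)^2\le\sigma(a-\zeta),
$$

with independent copies of $\zeta$. They amount to (5.1), where the $w_{kj}$ are independent and distributed as $w=\sigma(\max_{i\le M}\zeta_i-a)$. By (5.2),

$$
P(w>t\epsilon)\le\tfrac12e^{-t/3},\qquad P(0<w<\epsilon/16)\ge\tfrac14\bigl(1-e^{-1/48}\bigr).
$$

For the second inequality, consider the event that exactly one copy exceeds $a$, and does so by less than $1/(16b)$.

Fix $k$ and $j<J$, and note that $1/J^2\ge\epsilon/4$. With probability at least

$$
\tfrac1{16}\bigl(1-e^{-1/48}\bigr)^2\prod_{l\ge1}\bigl(1-\tfrac12e^{-l^2/12}\bigr)^2>0,
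$$

the values $x_k=j/J$ and $x_k=(j+1)/J$ are both forbidden, while their midpoint strictly satisfies all the constraints on $x_k$. In that event the feasible set for $x_k$ has a component between those two values. One endpoint of this component is a local minimizer of $-v_kx_k$.

The problem separates into $n$ independent one-dimensional problems. So the expected number of local minimizers in $K$ is at least $cJ^n\ge c(b/\sigma)^{n/2}$.

The number of constraints used is

$$
n(J+1)M\le3nM(b/\sigma)^{1/2}.
$$

If this is less than $m$, add constraints with $g_i=0$ and with centers so large that all of them hold with probability at least $\frac12$.

For the logistic law, (5.2) holds with $M=1$, $a=0$ and $b=1$. For the Gaussian law, take $M=\lfloor m^{1/4}\rfloor$, define $a$ by the equation in (5.2), and put $b=a+1$. The hazard rate on $[a,\infty)$ is at least $\max(a,\sqrt{2/\pi})\ge b/3$, so (5.2) holds. Moreover, $b$ is of order $(\log m)^{1/2}$.

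In both cases $\sigma^{-1/2}\le m^{1/2}$, so the number of constraints used is at most $m$ once $m\ge m_0$. $\blacksquare$

The same construction shows that the assumptions on the noise matter.

*The tail of the distribution.* For $\zeta$ uniform on $[-1,1]$, condition (5.2) holds with $a=1-1/M$ and $b=M$. Taking $\sigma=1$ gives at least $cm^{n/3}$ local minimizers on average, so a bounded density does not suffice for a bound independent of $m$. Theorem 1 applies here with $L=m$ and gives $Cm^{n/2}$. We have not determined the exact order for uniform noise.

*Independence.* Let all the $w_{kj}$ in (5.1) be equal to a single standard logistic variable. With probability at least $c/J^2$ there are $J^n$ local minimizers in $K$. The mean is then at least $cm^{n-2}$, which is unbounded for $n\ge3$.
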